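# Grid Search Is Nearly Optimal for Fitting Hidden Markov Models, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to find, in hindsight, the switching dynamics that best explain an arbitrary sequence of length $T$. For a Hidden Markov Model (HMM) with a fixed number $d$ of parameters, a grid of $O(T^{\delta d/2})$ models comes within $T^{1-\delta}$ of the maximum log-likelihood. We prove that this exponent is optimal to leading order under the Strong Exponential Time Hypothesis (SETH). With $n\ge9$ states and $s\ge5$ letters, the running time of any algorithm that attains this accuracy on all strings has exponent at least $\delta(d-O(n+s))/2$. For the best transition matrix over $n$ given experts, the optimal exponent is $\delta n^2/2\pm O(n)$, again under SETH. This bound also applies to every implementation of a Bayesian mixture over transition matrices with regret $O(T^{1-\delta})$. It does not apply to online learners whose loss can fall far below that of the best matrix.

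# Chapter 1. Introduction

## 1.1 Problem Overview

A learner that follows $n$ experts through a non-stationary sequence needs a model of how the best expert changes. Monteleoni [2003] takes this model to be a Markov chain, and compares the learner with the chain that fits best in hindsight. When the chain has a single switching-rate, about $\sqrt T$ candidate values suffice, and her algorithm `Learn-`α runs them all in parallel. She leaves open how to learn a whole transition matrix, and at what resolution.

The same resolution is enough for each entry of a matrix. With $d$ parameters, however, it gives $T^{d/2}$ candidates. We ask whether this cost belongs to the problem or only to the algorithm. The question also arises when the experts' predictions must be fitted too, which is the classical problem of maximum likelihood training of an HMM.

### 1.1.1 Possible Approaches

The usual alternative to a grid is local search, such as the Baum–Welch algorithm [Baum *et al.*, 1970]. It has guarantees for suitable sampled data and a good starting point [Yang *et al.*, 2017]. For arbitrary sequences one might try restarts, adaptive refinement, or algebraic methods. These could plausibly run in time $f(d)\,T^{O(1)}$, since the likelihood is only a product of small matrices drawn from a fixed finite set. We show that, under standard hypotheses, they cannot.

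## 1.2 Related Work

### 1.2.1 Online Learning

Herbster and Warmuth [1998] introduced `Fixed-share`, in which the switching-rate is set in advance. Grids for learning the rate were given by Monteleoni [2003], Monteleoni and Jaakkola [2003], and de Rooij and van Erven [2009]. Koolen and de Rooij [2013] extended the underlying relative loss bound to exponential families of transitions. Our upper bounds are direct consequences of these ideas. The lower bounds are our contribution.

### 1.2.2 Complexity of Hidden Markov Models

The closest result is due to Abe and Warmuth [1992]. They prove that approximate likelihood maximization is NP-hard for two-state probabilistic automata when the alphabet is part of the input. Mossel and Roch [2006] and Han *et al.* [2024] derive hardness of learning and prediction from average-case assumptions, with a growing number of states or letters. All of these results are compatible with a running time of $f(d)\,T^{O(1)}$.

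For fixed model size, Han *et al.* give a Bayesian predictor running in time $T^{O(d)}$. Backurs and Tzamos [2017] prove conditional lower bounds for decoding a known HMM. We know of no published result showing that the exponent of $T$ in training must grow with $d$.

### 1.2.3 Sums of Hinges

Our proof writes a trigonometric polynomial as a sum of hinge functions, in the manner of Barron [1993] and Breiman [1993]. Froese *et al.* [2026] prove parameterized hardness for optimizing sums of hinges given as ReLU networks. We also use two familiar devices from complexity theory: splitting the variables of a formula into groups [Pătraşcu and Williams, 2010], and encoding assignments by residues modulo primes [Stockmeyer and Meyer, 1973].

## 1.3 Our Approach

We show that the choice of the string alone can give the likelihood surface a prescribed shape. A long periodic prefix forces every competitive HMM to lie near one particular model. In that model, two hidden paths can explain the same stretch of text, and their competition adds a convex hinge to the log-likelihood.

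A hinge of length $\sqrt T$ changes the slope by about $\sqrt T$. Hinges spaced $1/\sqrt T$ apart can therefore cancel the curvature of the likelihood peak, leaving a plateau in nearly all $d$ directions. Small changes to their lengths then write a satisfiability instance on the plateau.

Chapter 2 states the results for given experts. Chapter 3 gives the Main Theorem, for general HMMs, and Chapter 4 applies it to Bayesian methods. The Main Theorem is proved in Appendix A.

# Chapter 2. Approach and Analysis

## 2.1 Online Learning Algorithms as HMMs

Let $L(i,t)$ be the log-loss of expert $i$ at time $t$. The Bayesian algorithm with transition matrix $\Theta=(\theta_{ij})$ has cumulative loss

$$L_T(\Theta)=-\log\sum_{i_1,\dots,i_T}\frac1n\prod_{t=1}^Te^{-L(i_t,t)}\prod_{t=2}^T\theta_{i_{t-1}i_t}.$$

Let $\Theta^*$ minimize this loss, which we assume is finite.

Throughout, the model size and a rational $\delta\in(0,1]$ are fixed while $T$ grows, and constants may depend on them. The inputs $e^{-L(i,t)}$ are rationals with $O(\log T)$ bits. Algorithms may be randomized, with success probability $2/3$. An algorithm has *exponent* $a$ if $a\ge1$ and it runs in time $O(T^a)$.

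We use the randomized forms of two hypotheses originating in [Impagliazzo and Paturi, 2001]. Here $v$ is the number of variables.

- **ETH.** For some $\epsilon>0$, 3-SAT cannot be solved in time $O(2^{\epsilon v})$.
- **SETH.** For every $\epsilon>0$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{(1-\epsilon)v})$.

### 2.1.1 Existing Relative Loss Bound

Write $D(\cdot\|\cdot)$ for relative entropy and $\Theta_i$ for row $i$ of $\Theta$.

**Theorem 2.1.1** [Monteleoni, 2003] *For every sequence and every $\Theta$,*

$$L_T(\Theta)-L_T(\Theta^*)\le (T-1)\max_iD(\Theta_i^*\|\Theta_i).$$

**Proof** Let $N_{ij}$ be the posterior expected number of transitions from $i$ to $j$ under $\Theta^*$. By Jensen's inequality,

$$L_T(\Theta)-L_T(\Theta^*)\le\sum_{i,j}N_{ij}\log(\theta^*_{ij}/\theta_{ij}).$$

Each nonzero row of $(N_{ij})$ is proportional to the same row of $\Theta^*$. Otherwise, replacing that row of $\Theta^*$ by the normalized counts would make the right side negative. The bound follows because $\sum N_{ij}=T-1$. □

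## 2.2 A New Lower Bound

**Theorem 1** *Assume SETH and let $n\ge9$. If an algorithm with exponent $a$ computes $L_T(\Theta^*)$ within $O(T^{1-\delta})$ on every input, then*

$$a\ge\frac\delta2(n-2)(n-13).$$

*This holds even if each expert predicts the same positive distribution over five letters at every time-step.*

**Proof** This is derived from the Main Theorem in Section 3.3. □

## 2.3 Algorithm `Learn-`Θ

An evenly spaced grid is too coarse near the boundary of the simplex. As is customary, we space the square roots of the probabilities instead.

**Lemma 2.3.1** *For fixed $l$ and every integer $S\ge1$, there is a set of $O(S^{l-1})$ positive distributions on $l$ points such that every distribution $p$ has $D(p\|p')\le2l/S^2$ for some $p'$ in the set.*

**Proof** Take all $p'\propto(i_1^2,\dots,i_l^2)$, where $i$ is a positive integer vector with $S\le|i|\le S+\sqrt l$. Comparing volumes shows that there are $O(S^{l-1})$ such vectors. They can be listed by looping over the first $l-1$ coordinates.

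Given $p$, choose $i_j=\lfloor S\sqrt{p_j}\rfloor+1=S(\sqrt{p_j}+\eta_j)$, so that $0<\eta_j\le1/S$. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,

$$D(p\|p')\le\sum_j(-2\sqrt{p_j}\,\eta_j+\eta_j^2)+\sum_j(2\sqrt{p_j}\,\eta_j+\eta_j^2)\le2l/S^2.\qquad\square$$

`Learn-`Θ is the uniform Bayesian mixture over all matrices whose rows lie in this set.

## 2.4 The Optimal Learning Resolution

**Theorem 2** *With $S=\lceil\sqrt{2nT^\delta}\rceil$, some matrix in the grid has loss at most $L_T(\Theta^*)+T^{1-\delta}$. `Learn-`Θ has regret at most $T^{1-\delta}+\frac\delta2n(n-1)\log T+O(1)$. Running it, or finding the best grid point, takes time $T^{1+\delta n(n-1)/2+o(1)}$.*

**Proof** The first claim combines Theorem 2.1.1 and Lemma 2.3.1. The grid has $O(S^{n(n-1)})$ points, and mixing costs at most the logarithm of this number. Each point requires one forward pass. The pass involves only nonnegative numbers, so floating point with $O(\log T)$ bits suffices. □

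Under SETH, Theorems 1 and 2 place the optimal exponent at $\delta n^2/2\pm O(n)$.

# Chapter 3. Generalized Result

## 3.1 Generalized Framework

We now fit the emissions as well. A model $\lambda=(\Theta,E)$ consists of an $n\times n$ transition matrix and an $n\times s$ emission matrix. Both are arbitrary stochastic matrices and do not vary with time. The number of free parameters is

$$d=n(n+s-2).$$

The input is just a string $y$ of length $T$ over $s$ letters. Let $P_\lambda(y)$ be its probability from a uniform initial state, and let $L_T^*=-\log\max_\lambda P_\lambda(y)$. Optimizing the initial distribution too would change $L_T^*$ by at most $\log n$.

The proof of Theorem 2.1.1 applies equally to the rows of $E$, with emission counts in place of transition counts. At a maximizer $(\Theta^*,E^*)$ it gives

$$-\log P_\lambda(y)-L_T^*\le T\max_iD(\Theta_i^*\|\Theta_i)+T\max_iD(E_i^*\|E_i).\tag{3.1}$$

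By Lemma 2.3.1, grid search therefore computes $L_T^*$ within $T^{1-\delta}$ in time $T^{1+\delta d/2+o(1)}$.

## 3.2 Main Result for Arbitrary HMMs

**Theorem 3 (Main Theorem)** *Let $n\ge9$, $s\ge5$, and*

$$k=(n-7)(n+s-9)-2=d-14n-7s+61.$$

*Suppose that an algorithm with exponent $a$ computes $L_T^*$ within $O(T^{1-\delta})$ on every string. Then for every $q$ and every $\epsilon>0$, $q$-SAT can be solved in time $O\big(2^{(2a/(\delta k)+\epsilon)v}\big)$.*

*In particular, SETH implies $a\ge\delta k/2$. ETH implies $a\ge c\,\delta k$ for an absolute constant $c>0$.*

**Proof** See Appendix A. □

## 3.3 Derivation of the Case of Given Experts

**Lemma 3.3.1** *Theorem 3 implies Theorem 1.*

**Proof** Take $s=5$, so that $k=n^2-11n+26$. By (3.1) and Lemma 2.3.1, restricting $E$ to a grid of $O(T^{2\delta n})$ positive matrices raises the minimum loss by $O(T^{1-\delta})$.

For each such $E$, run the algorithm of Theorem 1 with $L(i,t)=-\log E(i,y_t)$, taking the median of $O(\log T)$ runs. The smallest answer is within $O(T^{1-\delta})$ of $L_T^*$. The total time is $T^{a+2\delta n+o(1)}$. Hence $a+2\delta n\ge\delta k/2$, which is the stated bound. □

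## 3.4 Implications

The number $k+2$ is the parameter count of a model with seven fewer states. Under SETH, no method of training $n$ states has an exponent more than $2$ below that of grid search over $n-7$ states. Under ETH alone, no method runs in time $f(n)\,T^{o(n^2)}$, even over five letters.

The bounds also hold for algorithms that output a nearly optimal model, since one forward pass evaluates it. They concern worst-case strings, and say nothing about strings sampled from an HMM.

# Chapter 4. Application to Bayesian Methods

## 4.1 Hierarchical Online Learners

One might hope to speed up `Learn-`Θ by changing its prior, or by computing its predictions without visiting the grid.

**Corollary 4.1.1** *Assume SETH and let $n\ge9$. Consider a Bayesian mixture over transition matrices, whose prior may depend on $T$, with regret $O(T^{1-\delta})$ on every sequence. Any algorithm that computes all its predictive probabilities within factors $1\pm1/T$ has exponent at least $\delta(n-2)(n-13)/2$. If the regret is $O(\log T)$, the exponent is at least $(n-2)(n-13)/2$.*

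**Proof** The loss of a mixture is never below $L_T(\Theta^*)$, so it is within $O(T^{1-\delta})$ of that value. The computed predictions give this loss within $O(1)$. Apply Theorem 1, letting $\delta$ tend to $1$ for the last claim. □

## 4.2 Stochastic Complexity

The mixture form of stochastic complexity [Rissanen, 1989] is $-\log\int P_\lambda(y)\,d\lambda$. We take the uniform prior.

**Corollary 4.2.1** *Assume SETH and let $n\ge9$, $s\ge5$. Any algorithm that computes the stochastic complexity of every string within $O(\log T)$ has exponent at least $k/2$.*

**Proof** Let $\lambda^*$ be a maximizer. The models $(1-1/T)\lambda^*+\lambda/T$ have total prior mass $T^{-d}$, and each has likelihood at least $(1-1/T)^{2T}P_{\lambda^*}(y)$. So the stochastic complexity lies between $L_T^*$ and $L_T^*+d\log T+O(1)$. Apply Theorem 3 and let $\delta$ tend to $1$. □

# Chapter 5. Conclusion

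## 5.1 Summary

The resolution $1/\sqrt T$ was introduced to balance two sources of regret. Under SETH it also determines, to leading order in the exponent, the worst-case time needed to fit a transition matrix over experts, or an HMM over at least five letters.

## 5.2 Future Work

Our construction does not cover alphabets of two, three or four letters, and it leaves a gap of $O(n+s)$ in the exponent. Corollary 4.1.1 uses the fact that a mixture cannot outperform its best component. It makes no claim about learners that can.

# Appendix A. Proof of Main Theorem

Fix $n,s,\delta,q$ and a rational $\gamma\in(0,1)$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on these quantities and may change from line to line. Limits are taken as the number $v$ of variables grows.

**Proposition A.0.1** *From a $q$-CNF formula one can compute, in time $T^{1+o(1)}$, a number $Z$ and a string $y$ of length*

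$$T=2^{((2+3\gamma)/(\delta k)+o(1))v}$$

*with the following property, for some $A$ with $A/T^{1-\delta}\to\infty$. If the formula is satisfiable, then $\max_\lambda\log P_\lambda(y)\ge Z+cA$. Otherwise $\max_\lambda\log P_\lambda(y)\le Z-cA$.*

Theorem 3 follows by running the given algorithm on $y$, with $\gamma$ small.

For a letter $x$, let $M_x=\Theta\,\mathrm{diag}(E(\cdot,x))$. For a word $w$, let $M_w$ be the product over its letters. Thus $M_w[i,j]$ is the total weight of the paths from $i$ to $j$ that *read* $w$, where each step is a transition followed by an emission. We write $\|\cdot\|$ for the largest absolute row sum and $\rho$ for the spectral radius. Note that $P_\lambda(xw)\le\|M_w\|\le1$.

## A.1 Encoding the Formula

**Lemma A.1.1** *One can construct, in time $v^{O(1)}$, an integer $N=2^{(1+o(1))v/k}$ and a real trigonometric polynomial $\Phi$ on $\mathbb R^k$. It has $N^{o(1)}$ terms, coefficients of size at most $N^{o(1)}$, and frequencies of size $O(1)$. If the formula is satisfiable, then $\Phi(x)=0$ for some $x\in[0,N]^k$. Otherwise $\Phi\le-1$ on all of $\mathbb R^k$.*

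**Proof** Split the variables evenly into $k$ groups. Let $\beta=2\lceil\log_2v\rceil$, and split each group into $l=\lceil\lceil v/k\rceil/\beta\rceil$ chunks of at most $\beta$ variables. For large $v$ there are distinct primes $p_1,\dots,p_l$ in $[2^\beta,2^{\beta+1}]$. Let $N$ be their product. A residue modulo $p_i$ assigns values to the $i$th chunk of a group through its last $\beta$ bits.

The Fejér kernel

$$K_p(x)=\Big|\frac1p\sum_{j=0}^{p-1}e^{2\pi\mathrm ijx/p}\Big|^2$$

is nonnegative and satisfies $\sum_{r=0}^{p-1}K_p(x-r)=1$ for every real $x$. On the integers it is the indicator of the multiples of $p$.

Given $x\in\mathbb R^k$, give chunk $i$ of group $e$ the residue $r$ with probability $K_{p_i}(x_e-r)$, independently across chunks. Let $-\Phi(x)$ be the expected number of violated clauses. Each clause contributes a product of at most $q$ trigonometric polynomials, each with $O(v^2)$ terms and with bounded coefficients and frequencies. This gives the size bounds.

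If the formula is unsatisfiable, every assignment violates a clause. If it is satisfiable, the Chinese remainder theorem gives an integer point of $[0,N]^k$ that produces a satisfying assignment with probability one. □

## A.2 Regular Models

Let $m=n-7$. The letters are a blank $\circ$, two separators $\#$ and $\bot$, and the *marks* $1,\dots,s-3$. Arrange the states in a cycle and label them as follows.

| state | $g=0$ | $1,\dots,m$ | $g'=m+1$ | spacer | $W$ | spacer | $R$ | spacer |
|---|---|---|---|---|---|---|---|---|
| label | $\#$ | $\circ$ | $\#$ | $\bot$ | $\circ$ | $\bot$ | $\#$ | $\bot$ |

We call $g,g'$ the *gates* and $1,\dots,m$ the *data states*. One lap from $g$ to $g$ reads

$$b=\circ^m\,\#\,\bot\circ\bot\,\#\,\bot\,\#.$$

Since $m\ge2$, the $n$ cyclic rotations of $b$ are distinct.

An *event* is either a *jump*, meaning a transition to a state other than the next one, or the emission of a letter other than the label. The $d$ event probabilities are our coordinates for $\lambda$. The following events are *regular*.

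- **Data jumps** $a\to a+1+\sigma$, with probability $\theta_{\sigma,a}$. Here $-m\le\sigma\le m-1$, $\sigma\ne0$, and $a$ lies in $A_\sigma=\{\max(0,-\sigma),\dots,\min(m,m-\sigma)\}$. There are $m^2+m-1$ of these.
- **Data emissions** of a mark $j$ by a data state $a$, with probability $e_{a,j}$.
- **Control events**: the emission of a mark by $W$, and the jumps $g'\to W$, $W\to W$, $W\to g$, $g\to R$, $g'\to R$, $R\to g$, $R\to g'$.

A model is regular if every other event has probability zero. We write $\bar\lambda$ for $\lambda$ with its irregular coordinates set to zero.

### A.2.1 Test Words and Pieces

We use three kinds of *test word*, each with a polynomial $\ell$. In the third kind, $j\in\{1,2\}$ and both $t-1$ and $t$ lie in $A_\sigma$.

| word | definition | $\ell$ |
|---|---|---|
| $w[a,j]$ | $\circ^m$ with mark $j$ in position $a$ | $e_{a,j}$ |
| $w[\sigma]$ | $\circ^{m-\sigma}$ | $\sum_a\theta_{\sigma,a}$ |
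| $w[\sigma,t,j]$ | $\circ^{m-\sigma}$ with mark $j$ in position $t$ | $e_{t,j}\sum_{a\ge t}\theta_{\sigma,a}+e_{t+\sigma,j}\sum_{a<t}\theta_{\sigma,a}$ |

The *piece* of a test word is $b$ with its prefix $\circ^m$ replaced by that word. The piece of a control event is the word read by the shortest path from $g$ to $g$ whose only event is one use of that event. Its polynomial is the probability of the event.

**Lemma A.2.1** *Let $p$ be a piece with polynomial $\ell_p$, and let $i,i'\ge0$. Every path from $g$ to $g$ that reads $b^ipb^{i'}$ uses at least $\deg\ell_p$ events, regular or not. Over the paths that use exactly this many, the products of the event probabilities sum to $\ell_p$.*

**Proof** A mark requires an emission event, since no state has a mark as its label. A length not divisible by $n$ requires a jump. This proves the lower bound, and settles the pieces that contain only a mark.

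In the other cases a minimal path has exactly one jump. Before the jump it follows the cycle forward from the initial $g$, which we call the first track. After the jump it follows the second track, which is the one that reaches $g$ at the end.

For each control jump, the successor of the source has a different label from the target, and the predecessor of the target has a different label from the source. So the jump can be neither delayed nor advanced.

For a test word with shift $\sigma$, number its letters $1,\dots,m-\sigma$. At position $x$ the two tracks are in states $x$ and $x+\sigma$.

- If $\sigma>0$, the second track cannot emit the $\#$ at position $0$, and the first cannot emit the $\#$ at position $m-\sigma+1$.
- If $\sigma<0$, the second track cannot emit the blank at position $-\sigma$, and the first cannot emit the blank at position $m+1$.

Hence the jump leaves from some $a\in A_\sigma$, and each such $a$ is possible. A mark at position $t$ is emitted by state $t$ if $a\ge t$, and by state $t+\sigma$ otherwise. □

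### A.2.2 Moves

Consider a regular model in which all regular events, cycle transitions and label emissions have positive probability. Let $w$ be a nonempty word of blanks and marks. Only the data states and $W$ emit these letters, so every path that reads $w\#$ ends at a gate.

From $g$, such a path passes through the data states to $g'$. From $g'$, it waits in $W$ and ends at $g$. Call the two total weights $\mathrm{rd}(w)$ and $\mathrm{wt}(w)$. The second depends only on control events.

Let $w_0,\dots,w_k$ be the test words other than those of the form $w[\sigma,t,2]$, with $w_0=\circ^{m-1}$. Their number is indeed $m(s-3)+m^2+m-1=k+1$. Define the *moves* $X_e^\pm$ and the word $Y$ by

$$X_e^+=\circ^m\#\,w_e\#,\qquad X_e^-=w_e\#\circ^m\#,\qquad Y=\circ^m\#\circ^m\#\#\#.$$

Every path that reads one of these words ends at a gate. Restricted to the gates,

$$M_{X_e^\pm}=e^{f_e}\begin{pmatrix}e^{\pm u_e}&0\\0&e^{\mp u_e}\end{pmatrix},\qquad u_e=\frac12\log\frac{\mathrm{rd}(\circ^m)\,\mathrm{wt}(w_e)}{\mathrm{wt}(\circ^m)\,\mathrm{rd}(w_e)},\tag{A.1}$$

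where $2f_e$ is the logarithm of the product of the four weights.

The last two letters of $Y$ lead from a gate through $R$ to a gate. On the gates, $M_Y$ is therefore positive and has rank one. Write its diagonal entries as $e^{f_Y+u_Y}$ and $e^{f_Y-u_Y}$. Then, on the gates,

$$M_Y\begin{pmatrix}e^x&0\\0&e^{-x}\end{pmatrix}M_Y=e^{f_Y}\,2\cosh(x+u_Y)\,M_Y.\tag{A.2}$$

## A.3 Forcing the Model

**Lemma A.3.1** *There is a finite list of pieces, with repetitions, such that*

$$F_0(\xi)=\sum_p\log\ell_p(\xi)-\sum_{i=1}^d\xi_i$$

*has a unique maximizer $\xi^0$ on $[0,\infty)^d$. The positive coordinates of $\xi^0$ are exactly the regular ones, and the Hessian in these coordinates is negative definite. The coordinates $e_{1,1},\dots,e_{m,1}$ of $\xi^0$ are distinct.*

**Proof** List each control piece once. A control coordinate then contributes $\log\xi_i-\xi_i$, and an irregular coordinate contributes $-\xi_i$. It remains to treat the data coordinates $(e,\theta)$.

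Put $\hat e_{a,1}=a$, $\hat e_{a,2}=m+1-a$, and $\hat e_{a,j}=1$ for $j>2$. List the piece of $w[a,j]$ exactly $K\hat e_{a,j}$ times, where $K$ is a large integer. List the piece of every other test word as many times as the value of its polynomial at $e=\hat e$, $\theta\equiv1$. After rescaling $e$ by $K$, the data part of $F_0$ is, up to a constant,

$$K\sum_{a,j}(\hat e_{a,j}\log e_{a,j}-e_{a,j})+\Psi(e,\theta),$$

where $\Psi$ does not depend on $K$.

Fix $e=\hat e$ and a shift $\sigma$. Then $\ell_{w[\sigma,t,1]}-t\,\ell_{w[\sigma]}=\sigma\sum_{a<t}\theta_{\sigma,a}$. So the polynomials with this shift span all linear forms in $(\theta_{\sigma,a})_a$, and $\Psi(\hat e,\cdot)$ is strictly concave with negative definite Hessian. These polynomials sum to $\kappa_\sigma\sum_a\theta_{\sigma,a}$, where $\kappa_\sigma=1+(m+1)(|A_\sigma|-1)$. The gradient therefore vanishes at the positive point $\hat\theta_{\sigma,a}=\kappa_\sigma$.

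We have $\Psi(e,\theta)\le C+C\log(1+|e|)-\frac12\sum\theta_{\sigma,a}$. Hence maximizers exist, and as $K\to\infty$ they converge to $(\hat e,\hat\theta)$. On a fixed small ball about this point, the $\theta$ block of the Hessian is uniformly negative definite, the $e$ block has eigenvalues at most $-cK$, and the mixed block is bounded. For large $K$ the whole Hessian is negative definite there, and the claims follow. □

**Lemma A.3.2** *There are a word $w_*$, a regular model $\lambda^0$, and a closed rational box $U$ that is a neighborhood of $\lambda^0$ in the parameter space, with the following properties. Write $F=\log\rho(M_{w_*})$, and let $U_0$ be the set of regular models in $U$. For all large $Q$:*

1. *If no relabeling of $\lambda$ lies in $U$, then $\|M_{w_*}^Q\|\le e^{Q(F(\lambda^0)-c)}$.*
2. *On $U$, the function $F$ is analytic, and both $M_{w_*}^Q[g,g]$ and $\|M_{w_*}^Q\|$ equal $e^{QF+O(1)}$.*
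3. *On $U$, we have $F(\lambda)\le F(\bar\lambda)-c|\lambda-\bar\lambda|$.*
4. *On $U_0$, the Hessian of $F$ is negative definite, and the maximum is at the relatively interior point $\lambda^0$.*
5. *On $U_0$, Section A.2.2 applies, $u_0>0$, and the gradients of $u_0,\dots,u_k$ are linearly independent.*

**Proof** Let $p_1,p_2,\dots$ be the list from Lemma A.3.1, and let $r=\sum\deg\ell_{p_i}$. Put

$$w'=b^{r+1}p_1b^{r+1}p_2\cdots b^{r+1},\qquad w_*=b^Bw',$$

where $B$ is a large integer. Write the event probabilities as $\xi/B$.

*The limit as $B\to\infty$.* A path that reads $w'$ with at most $r$ events reads some copy of $b$ without events in each block $b^{r+1}$. That copy starts and ends at $g$, because the rotations of $b$ are distinct. Apply Lemma A.2.1 between these copies. It shows that every path reading $w'$ uses at least $r$ events. It also shows that $B^rM_{w'}$ converges to a matrix whose $(g,g)$ entry is $\prod_p\ell_p(\xi)$.

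Let $\Pi$ be the matrix whose only nonzero entry is a $1$ at $(g,g)$. Then $M_b=\Pi+O(1/B)$. The lap uses each cycle transition and each label emission once, and no path from $g$ to $g$ reads $b$ with exactly one event. So $M_b[g,g]$, and with it the leading eigenvalue of $M_b$, is $1-\sum\xi_i/B+O(B^{-2})$. Hence $M_b^B\to e^{-\sum\xi_i}\Pi$.

It follows that $B^rM_{w_*}$ converges to a matrix supported on row $g$, with diagonal entry $e^{F_0(\xi)}$. The convergence is locally uniform in complex $\xi$. Thus $B^r\rho(M_{w_*})\to e^{F_0}$ locally uniformly on $[0,\infty)^d$. Near $\xi^0$, the leading eigenvalue is simple and strictly dominant for large $B$, it converges together with all its derivatives, and the $(g,g)$ entry of its spectral projection tends to $1$.

*Every maximizer is near the cycle.* Take any model, and write $\|M_{bb}\|=1-\eta$. We claim that after relabeling the states, the event probabilities sum to at most $5n\eta$. This is trivial if $\eta\ge1/2$, so suppose $\eta<1/2$.

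Start the chain at a state attaining the norm, and let $S_t$ be its state after $t$ steps. For $1\le t\le n+1$, let $\pi_t(i)$ be the probability that a chain in state $i$ emits letters $t,\dots,t+n-1$ of $bb$, beginning with its current emission. Then $\mathbb E\,\pi_t(S_t)\ge1-\eta$, so some state $i_t$ has $\pi_t(i_t)\ge1-\eta$.

The rotations of $b$ are distinct, so $\sum_{t\le n}\pi_t(i)\le1$ for each $i$. Therefore $i_1,\dots,i_n$ are distinct and exhaust the states, $i_{n+1}=i_1$, and $\pi_t(i)\le\eta$ for $i\ne i_t$. This gives $\Pr(S_t=i_t)\ge1-2\eta$. Hence the transition $i_t\to i_{t+1}$ has probability at least $1-4\eta$. Also, $i_t$ emits the $t$th letter of $b$ with probability at least $1-\eta$. The claim follows.

Since reading $w'$ takes at least $r$ events,

$$B^r\rho(M_{w_*})\le C\,(B\eta)^r\,e^{-\eta\lfloor B/2\rfloor}.$$

The maximum of the left side over all models is bounded away from zero, by convergence at $\xi^0$. So $B\eta=O(1)$ at every maximizer, and after relabeling, $\xi$ is bounded.

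*Properties 1–4.* As $B\to\infty$, all maximizers converge to $\xi^0$ after relabeling. On a small box about $\xi^0$, the irregular partial derivatives are negative and the regular Hessian is negative definite. For large $B$ there is thus a single maximizer $\lambda^0$ up to relabeling, and 2–4 hold on every sufficiently small box $U$ about it. Property 1 follows from compactness, the continuity of $\rho$, and the bound $\|M^Q\|\le CQ^n\rho(M)^{Q-n}$ for $\|M\|\le1$, which comes from Schur triangularization.

*Property 5.* By Lemma A.2.1, $B^{\deg\ell_w}\mathrm{rd}(w)\to\ell_w(\xi)$ for each test word, and $\mathrm{rd}(\circ^m)\to1$. Both limits hold with derivatives. Since $\mathrm{wt}$ does not involve the data coordinates, the Jacobian of $-2u$ in these coordinates converges to that of $(\log\ell_{w_e})_e$.

This limit is block triangular. Its emission block is diagonal and nonsingular. Its block for shift $\sigma$ is nonsingular because

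$$\ell_{w[\sigma,t,1]}-e_{t,1}\ell_{w[\sigma]}=(e_{t+\sigma,1}-e_{t,1})\sum_{a<t}\theta_{\sigma,a}$$

and the $e_{a,1}$ are distinct. Finally, $\mathrm{wt}(w_0)\ge\mathrm{wt}(\circ^m)$ and $\mathrm{rd}(w_0)\to0$, so $u_0>0$. Fix a large $B$ and then a small $U$. □

## A.4 Hinges

A *hinge* with vector $\nu\in\mathbb Z^{k+1}$ is a sequence of moves in which the number of $X_e^+$ minus the number of $X_e^-$ is $\nu_e$. We require it to be *balanced*: a run containing a fraction $\phi$ of its moves must have signed counts $\phi\nu+O(1)$. To obtain one with $\sum|\nu_e|$ moves, give the moves of type $e$ the times $1/|\nu_e|,2/|\nu_e|,\dots,1$, and sort all moves by time.

A *program* is a word $\mathcal P=YH_1YH_2\cdots H_IY$, where $H_i$ is a hinge with vector $\nu_i$. If it contains $n_e$ moves of type $e$ in total, define on $U_0$

$$V=\sum_en_ef_e+If_Y+\sum_{i=1}^I\log2\cosh(\langle\nu_i,u\rangle+u_Y).$$

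Irregular events let a path cross between the two explanations of a hinge. The next lemma shows that balance limits what this can gain.

**Lemma A.4.1** *On $U_0$, row $g$ of $M_{\mathcal P}$ sums to $e^{V+O(1)}$. On $U$,*

$$\log\|M_{\mathcal P}(\lambda)\|\le V(\bar\lambda)+C\,|\mathcal P|\,|\lambda-\bar\lambda|+O(1).$$

**Proof** The first claim follows from (A.1) and (A.2).

For the second, write $M_{\mathcal P}(\bar\lambda)=M^{(1)}M^{(2)}\cdots$, with one factor for each move and each $Y$. We attach a weight $\omega_t$ to each factor, evaluating all functions at $\bar\lambda$. The first $Y$ has weight $1$. In a hinge with $l$ moves and vector $\nu$, a move of type $e$ has weight $\exp(f_e+|\langle\nu,u\rangle|/l)$. The $Y$ that closes this hinge has weight

$$e^{f_Y-|\langle\nu,u\rangle|}\,2\cosh(\langle\nu,u\rangle+u_Y).$$

All weights lie between two positive constants, and their product is $e^{V(\bar\lambda)}$.

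Every run of factors satisfies

$$\|M^{(i)}\cdots M^{(j)}\|\le C\,\omega_i\cdots\omega_j.\tag{A.3}$$

Indeed, the first factor has norm at most $1$ and sends all mass to the gates. By (A.2), each complete hinge between two copies of $Y$ contributes exactly the product of its weights, including that of its closing $Y$. At most two partial hinges remain. By balance, each has norm on the gates at most $C$ times the product of its weights.

Replacing $\bar\lambda$ by $\lambda$ changes each factor by a matrix of norm $O(|\lambda-\bar\lambda|)$. Expand the product, and apply (A.3) to the runs between the changes. This gives

$$\|M_{\mathcal P}(\lambda)\|\le C\prod_t\big(\omega_t+C|\lambda-\bar\lambda|\big),$$

and the claim follows since $\omega_t\ge c$. □

## A.5 Shaping the Likelihood

Let $\varepsilon$ be the reciprocal of a large fixed integer, and put

$$F_1=F+\varepsilon\Big(u_0+2\sum_ef_e\Big).$$

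For small $\varepsilon$, this function has negative definite Hessian on $U_0$ and a relatively interior maximizer $\lambda^1$. On $U_0$, define

$$z_e=\frac{u_e}{u_0}-\frac{u_e(\lambda^1)}{u_0(\lambda^1)}\quad(1\le e\le k),\qquad\mathcal D(\lambda,\tau)=\frac{F_1(\lambda^1)-F_1(\lambda)-\tau f_Y(\lambda)}{u_0(\lambda)}.$$

Then

$$\mathcal D(\lambda,\tau)\ge c|\lambda-\lambda^1|^2-C|\tau|\quad\text{on }U_0.\tag{A.4}$$

By Lemma A.3.2(5), we can adjoin to $z$ a subset $\zeta$ of the coordinates of $\lambda-\lambda^1$ to obtain an analytic chart near $\lambda^1$. On a small box in this chart, let

$$\chi(z,\tau)=\min_\zeta\mathcal D(z,\zeta,\tau).$$

The function $\mathcal D(\cdot,0)$ has a nondegenerate minimum of value zero at the origin. By the implicit function theorem, $\chi$ is analytic near the origin, and $\chi(z,0)=\chi_2(z)+O(|z|^3)$ for a positive definite quadratic form $\chi_2$.

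Take $N$ and $\Phi$ from Lemma A.1.1. Let $Q$ be a multiple of $1/\varepsilon$ within a constant factor of $N^{(2+3\gamma)/\delta}$, and put

$$h=N^{-\gamma},\qquad A=Q\,N^{-2-5\gamma/2}.$$

Then $A\ge cN^{\gamma/2}Q^{1-\delta}$, so errors of size $N^{o(1)}$ are $o(A)$.

**Lemma A.5.1** *One can compute, in time $Q^{1+o(1)}$, a program with $I\le\sqrt Q$ hinges and length at most $C\varepsilon Q$, where $C$ does not depend on $\varepsilon$, such that uniformly on $U_0$*

$$V=\varepsilon Q\Big(u_0+2\sum_ef_e\Big)+If_Y+u_0\,G(z)\pm N^{o(1)}.\tag{A.5}$$

*With $\tau=I/Q$ and $G^*(z)=Q\chi(z,\tau)+A\big(\Phi(Nz/h)+\frac12\big)$, the function $G$ satisfies:*

1. *$|G-G^*|\le N^{o(1)}$ on $[0,h]^k$;*
2. *$G\le G^*+N^{o(1)}$ for $|z|\le\sqrt h$;*
3. *$G(z)\le o(Qh)+N^{o(1)}Qh|z|$ for all $z$.*

**Proof**

*Directions.* Fix a constant $r\ge2$ with $Qh^{(r+1)/2}\le1$. Choose a fixed finite family $\mathcal V_1$ of unit vectors such that, for each $j\le r$, the powers $\langle\mathbf v,z\rangle^j$ span the forms of degree $j$. The directions of the nonzero points of $\{0,\dots,r\}^k$ will do. Let $\mathcal V_2$ list the directions of the nonzero frequencies of $\Phi$.

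With $\kappa=c/(|\mathcal V_1|+|\mathcal V_2|)=N^{-o(1)}$, the form

$$\chi_2(z)-\kappa\sum_{\mathbf v\in\mathcal V_1,\mathcal V_2}\langle\mathbf v,z\rangle^2$$

is at least $\chi_2/2$. Its Cholesky factorization writes it as a sum of $k$ squares of linear forms, whose norms lie between two positive constants. Let $\mathcal V_3$ list their directions, and let $\mathcal V$ be the three lists together.

Put $J=\lceil h\sqrt{kQ}\rceil$ and $I=(2J-1)|\mathcal V|+2$. Then $I\le\sqrt Q$ for large $v$. This fixes $\tau\le Q^{-1/2}$ before any hinge is chosen.

*Convex functions of one variable.* Let $\tilde G$ be $G^*$ with $\chi$ replaced by its Taylor polynomial of degree $r$ in $(z,\tau)$. Then $\tilde G=G^*+O(1)$ for $|z|\le\sqrt h$. We can write

$$\tilde G(z)=\tilde G(0)+\langle\nabla\tilde G(0),z\rangle+\sum_{\mathbf v\in\mathcal V}\varphi_{\mathbf v}(\langle\mathbf v,z\rangle),\qquad\varphi_{\mathbf v}(0)=\varphi_{\mathbf v}'(0)=0.\tag{A.6}$$

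To do so, distribute $Q\chi_2$ as above, assign the other polynomial terms to $\mathcal V_1$, and assign the terms of $\Phi$ to $\mathcal V_2$.

On $[-\sqrt h,\sqrt h]$, the share of $Q\chi_2$ contributes between $c\kappa Q$ and $CQ$ to each $\varphi_{\mathbf v}''$. The other polynomial terms contribute $O(Q\sqrt h)$. The terms of $\Phi$ contribute at most $N^{o(1)}A(N/h)^2=QN^{-\gamma/2+o(1)}$ in absolute value. Hence, on this interval,

$$N^{-o(1)}Q\le\varphi_{\mathbf v}''\le CQ.\tag{A.7}$$

Also, $|\tilde G(0)|$ and $|\nabla\tilde G(0)|$ are at most $O(\sqrt Q)+AN^{1+o(1)}/h=o(Qh)$.

*Interpolation.* Let $\psi_{\mathbf v}$ interpolate $\varphi_{\mathbf v}$ linearly at the nodes $t_j=j/\sqrt Q$, $|j|\le J$, and continue its two outer segments to infinity. Define $G$ by (A.6) with $\psi_{\mathbf v}$ in place of $\varphi_{\mathbf v}$.

By (A.7), the interpolation error is $O(1)$ between the outer nodes. By convexity, $\psi_{\mathbf v}\le\varphi_{\mathbf v}$ on the rest of $[-\sqrt h,\sqrt h]$. Moreover $\psi_{\mathbf v}(0)=0$, and all slopes of $\psi_{\mathbf v}$ are $O(Qh)$. This proves 1–3. Each $\psi_{\mathbf v}$ has the form

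$$\psi_{\mathbf v}(t)=\text{affine}+\sum_{|j|<J}\Delta_j|t-t_j|,\qquad N^{-o(1)}\sqrt Q\le\Delta_j\le C\sqrt Q,$$

where the affine coefficients are $O(Qh)$.

*Rounding to hinges.* Fix $\mathbf v$. Since $u_0z$ is linear in $u$, there are real vectors $\nu_j^*$ of size $O(\Delta_j)$ with

$$x_j:=u_0\,\Delta_j(\langle\mathbf v,z\rangle-t_j)=\langle\nu_j^*,u\rangle.$$

Choose integer vectors $\nu_j$ whose partial sums are within $1$ of those of the $\nu_j^*$ in each coordinate. Put hinges with vectors $(-1)^j\nu_j$ in the program. Since $\cosh$ is even, they contribute $\sum_j\log2\cosh(x_j+\eta_j)$ to $V$, where

$$\eta_j=\langle\nu_j-\nu_j^*,u\rangle+(-1)^ju_Y.$$

The partial sums of the $\eta_j$ are bounded. For bounded $\eta$,

$$\log2\cosh(x+\eta)=|x|+\mathrm{sgn}(x)\,\eta+O(e^{-2|x|}).$$

The sign of $x_j$ is monotone in $j$, so the middle terms sum to $O(1)$. Also $|x_j|\ge N^{-o(1)}|\sqrt Q\langle\mathbf v,z\rangle-j|$, so the last terms sum to at most $N^{o(1)}$. The contribution is therefore $\sum_j|x_j|\pm N^{o(1)}$.

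Do this for every $\mathbf v\in\mathcal V$. The total contribution is $u_0G(z)-\langle\nu^*,u\rangle\pm N^{o(1)}$, where $\langle\nu^*,u\rangle$ is $u_0$ times the sum of the affine parts. Both $|\nu^*|$ and the number of moves used so far are at most $N^{o(1)}Qh=o(Q)$.

Add a hinge whose vector is $(\varepsilon Q,0,\dots,0)+\nu^*$, rounded. Its inner product with $u$ is positive on $U_0$, so it contributes $\varepsilon Qu_0+\langle\nu^*,u\rangle+O(1)$. Finally, add a hinge with vector $0$, made of pairs $X_e^+X_e^-$, that brings every $n_e$ to within $1$ of $2\varepsilon Q$. The program now has $I$ hinges and the stated length, and it satisfies (A.5).

*Computation.* The point $\lambda^1$ is the unique maximizer, on a rational box, of $\exp(2F_1/\varepsilon)$. This function is semialgebraic over $\mathbb Q$, so $\lambda^1$ is algebraic. The Taylor coefficients of $\chi$, and the values of $u$ and $F_1$ at $\lambda^1$, are therefore fixed rational expressions in algebraic numbers and their logarithms. They do not depend on the formula, and each can be computed to $l$ bits in time $l^{O(1)}$. The roundings above require only $O(\log Q)$ bits of precision. Writing out the program takes time $Q^{1+o(1)}$. □

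## A.6 Completing the Reduction

Let $\mathcal P$ be this program, and output

$$y=\#\,w_*^Q\,\mathcal P,\qquad Z=QF_1(\lambda^1),$$

with $Z$ computed to within $1$. The length $T$ is within a constant factor of $Q$. So $T$ is as stated in Proposition A.0.1, and $A/T^{1-\delta}\to\infty$. By (A.5), on $U_0$,

$$QF+V=Z+u_0\big(G(z)-Q\,\mathcal D(\lambda,\tau)\big)\pm N^{o(1)}.\tag{A.8}$$

**Satisfiable formulas.** Choose $z\in[0,h]^k$ with $\Phi(Nz/h)=0$, and let $\lambda\in U_0$ attain $\chi(z,\tau)$. By Lemma A.5.1(1), $G(z)-Q\mathcal D\ge A/2-N^{o(1)}$. Keep only the paths that are at $g$ both before and after $w_*^Q$. Lemmas A.3.2(2) and A.4.1 give

$$\log P_\lambda(y)\ge QF+V-O(1)\ge Z+cA.$$

**Unsatisfiable formulas.** Suppose first that no relabeling of $\lambda$ lies in $U$. Then $\log P_\lambda(y)\le Q(F(\lambda^0)-c)$ by Lemma A.3.2(1). On the other hand, $Z\ge Q(F(\lambda^0)-C\varepsilon)$. These two constants do not depend on $\varepsilon$. For small $\varepsilon$ we get $\log P_\lambda(y)\le Z-cQ$, which suffices since $A\le Q$.

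Otherwise we may assume $\lambda\in U$. By Lemma A.3.2(2,3) and Lemma A.4.1,

$$\log P_\lambda(y)\le QF(\bar\lambda)+V(\bar\lambda)-(c-C\varepsilon)\,Q\,|\lambda-\bar\lambda|+O(1).$$

Again $c$ and $C$ do not depend on $\varepsilon$, and we take $\varepsilon<c/C$. It therefore suffices to bound (A.8) for $\lambda\in U_0$. Fix a small constant $c_1$, and consider two cases.

If $|\lambda-\lambda^1|\le c_1\sqrt h$, then $\lambda$ lies in the chart, $|z|\le\sqrt h$, and $\mathcal D\ge\chi(z,\tau)$. Since $\Phi\le-1$, Lemma A.5.1(2) gives

$$G(z)-Q\mathcal D\le-A/2+N^{o(1)}.$$

If $|\lambda-\lambda^1|>c_1\sqrt h$, then (A.4) and Lemma A.5.1(3) give

$$G(z)-Q\mathcal D\le o(Qh)+N^{o(1)}Qh\,|\lambda-\lambda^1|-cQ\,|\lambda-\lambda^1|^2\le-cQh\le-A.$$

In both cases (A.8) is at most $Z-cA$, because $u_0$ is bounded below on $U_0$. This proves Proposition A.0.1, and with it the Main Theorem. □
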